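# The worst noise in structured PCA, and how to withstand it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can dependent noise make PCA harder than Gaussian noise of the same power? We consider a rank-one spike in rotationally invariant noise, fix the variance of the noise, and let an adversary choose the rest. The worst choice turns out to be a centred Wishart matrix, with aspect ratio tuned to the prior and to the signal strength. Given side information or a non-centred prior, a message passing iteration on the raw data has the same error under all these noises. We prove that under the tuned Wishart noise no estimator improves on it, provided an explicit scalar condition holds. This determines the minimax error. For Gaussian signals no condition is needed, and the minimax estimator is one matrix-vector product. Among iterative algorithms, we obtain the minimax error for every bounded prior and all but countably many signal strengths. Finally, for a binary signal without side information, Wishart noise prevents weak recovery up to signal-to-noise ratio $7/4$, against $1$ for Wigner noise. The proofs do not use the replica method.

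# Part I. Main part

## 1 Introduction

When little is known about a noise beyond its power, it is customary to model it as Gaussian and to regard this choice as conservative. Consider the spiked matrix model

$$Y=\frac{\lambda}{N}x^*x^{*\intercal}+Z\in\mathbb R^{N\times N},\tag{1}$$

where $\lambda>0$ is the signal-to-noise ratio (SNR). For i.i.d. noise entries the custom is justified. Their law matters only through its Fisher information, which the Gaussian minimizes at fixed variance [6, 7].

Barbier, Camilli, Mondelli and Sáenz [1] studied the limits of inference in (1) when $Z$ is rotationally invariant and its entries are dependent. They normalized their quartic ensembles to unit variance, and found that at high SNR a binary signal is easier to estimate in these ensembles than in Wigner noise. Collecting this gain requires applying a nonlinear function to $Y$. These findings support their intuition that dependencies are an asset for a statistician who knows how to use them.

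The theory has since been extended. Replica formulas are available for general trace ensembles [2] and for rectangular models [4]. Dudeja, Liu and Ma [3] found, for each regular spectral density, the orthogonal approximate message passing (OAMP) algorithm that is optimal in a large class of iterative methods. The cost of wrongly assuming Gaussian noise had been computed in [5].

All these works analyse a given noise. Here the noise varies: *which rotationally invariant noise of unit variance makes estimation hardest, and what can be guaranteed against all of them at once?* For scalar channels such questions are classical. Shamai and Verdú [8] showed that the worst noise for binary inputs is not Gaussian, and Lapidoth [9] showed that nearest-neighbour decoding of Gaussian codes depends on the noise only through its power. We know of no earlier treatment for model (1).

## 2 Setting and main results

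The entries of $x^*$ are i.i.d. from a prior $P_X$ with unit second moment. Except in Result 2, $P_X$ is not a point mass and is supported in an interval of length $2B$. Besides $Y$, the statistician observes $y=\sqrt s\,x^*+\xi$, where $\xi$ is an independent standard Gaussian vector and $s\ge0$. This side information plays the role of the informative initialization in [1].

**Hypothesis 1 (Admissible noise).** The noise is independent of $(x^*,y)$ and equals $O^\intercal DO$, with $O$ Haar orthogonal and independent of the diagonal matrix $D$. Almost surely, $\sup_N\|D\|<\infty$ and the empirical law of the entries of $D$ converges to a deterministic law $\rho$ of mean $0$ and variance $1$.

An admissible noise is called *regular* if $\rho$ has a Hölder continuous density. The error of an estimator $\hat P(Y,y)$ is $\frac1{2N^2}\mathbb E\|x^*x^{*\intercal}-\hat P\|_F^2$. Its minimum over all estimators, which may use the law of the noise, is denoted $\mathrm{MMSE}_N(Z)$.

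For $c>0$, let $\Gamma$ be an $N\times M$ standard Gaussian matrix with $M=\lfloor N/c^2\rfloor$. The *Wishart noise* is

$$Z_c=\frac cN\,\Gamma\Gamma^\intercal-\frac1c I .\tag{2}$$

It is admissible. Its limiting law $\rho_c$ is the standardized Marchenko–Pastur law, with R-transform $g/(1-cg)$ and bulk $[c-2,c+2]$. For $c<1$ it is regular, and it is a trace ensemble in the sense of [1], with limiting convex potential $V(t)=t/c-(c^{-2}-1)\log(1+ct)$.

The results are expressed through a scalar channel. Let $X\sim P_X$ be observed through $\sqrt sX+\xi_0$ and $H=\gamma X+\sqrt\gamma\,\zeta$, with $\xi_0,\zeta$ independent standard Gaussians. Let $\eta_\gamma(h,y)$ be the posterior mean of $X$, and let $m(\gamma)$ be its mean-square error. Set

$$\mathcal E(\gamma)=\frac{1-(1-m(\gamma))^2}{2},\qquad d(\gamma)=\frac{m(\gamma)}{1-\gamma m(\gamma)},$$

$$\Psi(\gamma)=\lambda^2\big(1-d(\gamma)\big),\qquad \Psi_c(\gamma)=\lambda^2+c^2\gamma-m(\gamma)(\lambda+c\gamma)^2 .$$

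The map $\Psi_0=\lambda^2(1-m)$ is the usual state evolution for Wigner noise. Completing the square in $c$ gives

$$\Psi_c(\gamma)=\Psi(\gamma)+\gamma\big(1-\gamma m(\gamma)\big)\big(c-\lambda d(\gamma)\big)^2 .\tag{3}$$

### 2.1 Result 1: The least favourable noise is a Wishart matrix

Starting from $h^0=0$ and $\gamma_0=0$, consider the iteration

$$h^{t+1}=\lambda Y\,\frac{\eta_{\gamma_t}(h^t,y)-m(\gamma_t)h^t}{1-\gamma_tm(\gamma_t)},\qquad \gamma_{t+1}=\Psi(\gamma_t),\tag{4}$$

where $\eta$ acts entrywise. Its estimate is $\hat x^t\hat x^{t\intercal}$, with $\hat x^t=\eta_{\gamma_t}(h^t,y)$. This is the simplest member of the OAMP family [3, 10]. It does not pre-process $Y$ and does not use $\rho$.

Let $\gamma_*$ be the smallest fixed point of $\Psi$, and put $c_*=\lambda d(\gamma_*)$.

**Theorem 1 (Saddle point).** *Assume $m(0)<1$, that is, $s>0$ or $\mathbb EX\ne0$.*

*(a) For every admissible noise, the error of (4) tends to $\mathcal E(\gamma_*)$ as $N\to\infty$ and then $t\to\infty$.*

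*(b) Suppose that*

$$c_*<1\quad\text{and}\quad\Psi_{c_*}\text{ has no fixed point larger than }\gamma_*.\tag{C}$$

*Then $\mathrm{MMSE}_N(Z_{c_*})\to\mathcal E(\gamma_*)$. Hence $Z_{c_*}$ is least favourable among all admissible noises, and (4) is minimax among all estimators.*

*(c) Condition (C) holds whenever the following inequality holds at $\gamma=\gamma_*$:*

$$m(\gamma)+B^2\gamma m(\gamma)\le\big(1-\gamma m(\gamma)\big)^2 .\tag{5}$$

*This covers all small $\lambda$, all large $\lambda$ if $P_X$ has finite support, and every $\lambda$ for the Rademacher prior with $s\ge2$.*

Part (a) follows quickly from the state evolution of [3]. The main work is the matching lower bound, which holds for every $s\ge0$.

**Theorem 2 (Lower bound under Wishart noise).** *Let $0<c<1$, and let $\bar\gamma_c$ be the largest fixed point of $\Psi_c$ in $[0,\infty)$. Then*

$$\liminf_{N\to\infty}\mathrm{MMSE}_N(Z_c)\ge\mathcal E(\bar\gamma_c).$$

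### 2.2 Result 2: A closed form for the Gaussian prior

**Theorem 3.** *Let $P_X=\mathcal N(0,1)$, and let $\lambda>0$ and $s\ge0$ be arbitrary. Define*

$$c=\frac{\lambda}{1+s},\qquad \frac{Q_*}{1-Q_*}=s+\frac{\lambda^2s}{1+s},\qquad v=y+c\,Yy .$$

*For every admissible noise, the error of $NQ_*\,vv^\intercal/\|v\|^2$ tends to $(1-Q_*^2)/2$. Moreover $\mathrm{MMSE}_N(Z_c)\to(1-Q_*^2)/2$.*

Against the worst noise, nothing in $Y$ is useful beyond the single product $Yy$. At $s=0$ the signal is lost at every SNR.

### 2.3 Result 3: The worst spectrum for iterative algorithms

Assume $m(0)<1$ and take a regular noise. Reference [3] considers algorithms that alternate multiplications by continuous functions of $Y$ with entrywise Lipschitz maps of $y$ and of all past iterates. By [3, Proposition 1 and Theorem 2], the smallest asymptotic value of $\|x^*-\hat x\|^2/N$ after $t$ steps is $m(\gamma^\rho_t)$. Here $\gamma_0^\rho=0$ and $\gamma^\rho_{t+1}=T_\rho(\gamma_t^\rho)$, where

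$$T_\rho(\gamma)=\frac1{\chi_\rho(\beta)}-1-\beta,\qquad\beta=\frac1{d(\gamma)}-1,\qquad\chi_\rho(\beta)=\int\frac{\rho(t)\,dt}{\beta+|1-\lambda G(t+i0)|^2},$$

and $G(z)=\int(z-t)^{-1}d\rho(t)$. Write $\gamma^\rho=\lim_t\gamma_t^\rho$.

**Theorem 4.** *Assume $m(0)<1$. For every regular noise, $\gamma^\rho\ge\gamma_*$, with equality if and only if $\rho=\rho_{c_*}$. Moreover $\inf_\rho\gamma^\rho=\gamma_*$ whenever $c_*<1$, and in any case for all but countably many $\lambda$.*

Thus (4) is minimax among these algorithms without condition (C). Under (C), the Marchenko–Pastur law is the only least favourable regular spectrum.

### 2.4 Result 4: Binary signals without side information

Take the main example of [1], the Rademacher prior, with $s=0$. The trivial error is $1/2$. Under Wigner noise it can be beaten exactly when $\lambda>1$ [11].

**Theorem 5.** *Let $P_X$ be Rademacher and $s=0$.*

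*(a) If $\lambda\le7/4$, then $\mathrm{MMSE}_N(Z_{3\lambda/7})\to1/2$.*

*(b) If $\lambda\ge3$, there is $\delta(\lambda)>0$ such that $\limsup_N\mathrm{MMSE}_N(Z)\le1/2-\delta(\lambda)$ for every admissible noise.*

*(c) Let $\lambda$ be large enough, and let $\gamma^\star$ be the largest fixed point of $\Psi$. Among regular noises with $\limsup_N\lambda_{\max}(Z)\le\lambda$, the largest limiting MMSE is $\mathcal E(\gamma^\star)$. It is attained by $Z_c$ with $c=\lambda d(\gamma^\star)$.*

## 3 Discussion

### 3.1 When structure helps and when it hurts

By (3),

$$\Psi_c(\gamma)-\Psi_0(\gamma)=c\gamma\big(1-\gamma m(\gamma)\big)\big(c-2\lambda d(\gamma)\big).$$

A small positive skewness $c$ therefore lowers the effective SNR. Suppose $c^2\le1/2$ and $c<2\lambda d(2\lambda^2)$. Then all fixed points of $\Psi_c$ lie in $[0,2\lambda^2]$, and $\Psi_c<\Psi_0$ on $(0,2\lambda^2]$. So $\bar\gamma_c<\bar\gamma_0$ whenever $\bar\gamma_0>0$.

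For the Rademacher prior with $s=0$, the Wigner MMSE is $\mathcal E(\bar\gamma_0)$ [11]. By Theorem 2, some Wishart noise is strictly worse than Wigner noise at every $\lambda>1$.

This is compatible with the high-SNR gains of [1], which concern a fixed ensemble. For a finitely supported prior, $\lambda d(\gamma)$ is exponentially small when $\gamma$ is of order $\lambda^2$. A fixed $c$ thus ends up raising the effective SNR, while the worst $c$ tends to zero.

### 3.2 What is proved, and what remains open

Condition (C) cannot simply be dropped. For the Rademacher prior with $s=0$, one has $\Psi(\gamma)=O(\gamma^2)$ near zero. By continuity, $\mathcal E(\gamma_*)\to1/2$ as $s\downarrow0$. Yet for $\lambda\ge3$, Theorem 5(b) keeps the MMSE away from $1/2$. The algorithmic and information-theoretic minimax errors then differ.

We do not determine the information-theoretic minimax error when (C) fails. In particular, we only locate the worst-case weak recovery threshold for binary signals in $[7/4,3]$.

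## 4 Methods

### 4.1 Why a Wishart matrix

Under the noise (2), put $\theta=\lambda/c$ and $b^*=\sqrt\theta\,x^*$. Observing $Y$ amounts to observing

$$S=\frac Nc\Big(Y+\frac1cI\Big)=\Gamma\Gamma^\intercal+b^*b^{*\intercal}.\tag{6}$$

The signal is one more column appended to $\Gamma$. The vector multiplied by $\lambda Y$ in (4) estimates $x^*$ with mean-square error $d$. The choice $c=\lambda d$ means $\theta d=1$, so the unknown part of the planted column has the same variance as a noise column.

### 4.2 Outline of the lower bound

A random rotation of the columns turns (6) into $N$ samples with one hidden non-Gaussian direction $w$. This representation is familiar from the planted vector problem [12]. We derive two relations between the posterior overlap for $x^*$ and that for $w$.

The first comes from integration by parts against the Wishart density, in the spirit of Haff [15]. It never differentiates the prior, which may therefore be discrete. The second comes from removing one sample, as in the cavity method for the perceptron [14]. Together they give $\gamma=\Psi_c(\gamma)$. Posterior fluctuations are controlled by a small amount of extra side information, a standard device (see [13]).

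# Part II. Supplementary Information

## 5 Preliminaries

**Gaussian channels.** If a bounded vector $x$ is observed through $\sqrt\sigma x+\xi$, possibly with other data independent of $\xi$, the standard derivative formula for the MMSE reads

$$\frac{d}{d\sigma}\,\mathbb E\,\mathrm{Tr}\,\mathrm{Cov}(x\mid\text{data})=-\mathbb E\|\mathrm{Cov}(x\mid\text{data})\|_F^2.\tag{7}$$

In the scalar case it gives $m^2\le-m'\le B^2m$. Hence $1/d=1/m-\gamma$ is non-decreasing and at least $1$. So $\Psi$ is continuous and non-decreasing, with values in $[0,\lambda^2]$, and $\gamma_t\uparrow\gamma_*$ in (4). Since $0\le\Psi\le\Psi_c\le\lambda^2+c^2\gamma$, the point $\bar\gamma_c$ exists for $c<1$.

**Cauchy transforms.** Since $\rho$ has mean $0$ and variance $1$,

$$F(z):=1/G(z)=z-G_1(z),\tag{8}$$

where $G_1$ is the Cauchy transform of a probability measure $\rho^{(1)}$ [17]. This measure is supported in the convex hull of the support of $\rho$, because $G$ has no zeros outside it. For real $a$, the function $1/(F-a)$ is the Cauchy transform of a probability measure of mean $a$ and variance $1$. For $a=\lambda$ we call this measure $\nu$. For regular noise, it is the limiting spectral measure of $Y$ in the direction of $x^*$ [3, Lemma 1].

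**State evolution [3, Theorem 1].** Take a regular noise and condition on its eigenvalues. Let $h^{t+1}=\Phi_t(Y)f_t(h^t,y)$, where the first denoiser depends only on $y$. Assume that:

- $\Phi_t$ is continuous and $\int\Phi_t\,d\rho=0$;
- $f_t$ is $C^1$ and Lipschitz, and $\mathbb E\,\partial_hf_t=0$ under the limiting law at step $t$.

Then the empirical law of $(x^*,y,h^{t+1})$ converges in Wasserstein-2 distance, in probability. With $\alpha=\mathbb E[Xf_t]$, the limit of $h^{t+1}$ is $\alpha X\int\Phi_t\,d\nu$ plus an independent centred Gaussian of variance

$$\alpha^2\,\mathrm{Var}_\nu(\Phi_t)+(\mathbb Ef_t^2-\alpha^2)\,\mathrm{Var}_\rho(\Phi_t).$$

## 6 The MMSE under Wishart noise

This section proves Theorem 2. Put $\kappa=c^{-2}-1>0$ and $n=M+1$.

### 6.1 An equivalent model with a hidden direction

Let $U$ be an independent Haar orthogonal $n\times n$ matrix, and set

$$A=[\,\Gamma\ \ b^*\,]\,U,\qquad w=U^\intercal e_n.\tag{9}$$

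Then $AA^\intercal=S$ and $Aw=b^*$. We use three consequences of this construction.

1. The vector $w$ is uniform on the sphere and independent of $(x^*,y)$. Given $(x^*,y,w)$, the rows $a_i$ of $A$ are independent, with laws $\mathcal N(b_i^*w,I-ww^\intercal)$.
2. The law of $A$ given $(\Gamma,x^*,y)$ depends only on $S$. So $x^*$ has the same posterior given $(A,y)$ as given $(S,y)$.
3. Given $(\Gamma,x^*,y,A)$, the matrix $U$ maps $\ker A$ onto $\ker[\,\Gamma\ \ b^*\,]$ by a uniformly random isometry.

By the third fact,

$$w=A^\intercal S^{-1}b^*+\sqrt{1-\tau^*}\,e,\qquad\tau^*=b^{*\intercal}S^{-1}b^*,\tag{10}$$

where $e$ is conditionally uniform on the unit sphere of $\ker A$.

By Sherman–Morrison, $(1-\tau^*)^{-1}=1+b^{*\intercal}(\Gamma\Gamma^\intercal)^{-1}b^*$. This has the law of $1+\|b^*\|^2/\chi^2_{M-N+1}$. Therefore

$$(1-\tau^*)^{-1}\to1+\theta/\kappa\quad\text{in }L^p\text{ for every }p<\infty.\tag{11}$$

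### 6.2 Controlling posterior fluctuations

Let $J=\lceil\sqrt N\rceil$. Keeping $M$ fixed, enlarge the model to $j\in\{N+1,\dots,N+J\}$ rows, and raise the SNR of the side information to $\sigma\in[s,s+1/J]$. The original data can be simulated from the enlarged data. The MMSE of the enlarged model is thus at most $\mathrm{MMSE}_N(Z_c)+o(1)$.

Let $\mathcal F_j$ be generated by the first $j$ rows of $A$ and entries of $y$, and put $\hat w_j=\mathbb E[w\mid\mathcal F_j]$. By (7), the average over $\sigma$ of $\mathbb E\|\mathrm{Cov}(x^*\mid\mathcal F_j)\|_F^2$ is at most $jJ$. Since $(\hat w_j)$ is a martingale in the unit ball, the average over $j$ of $\mathbb E\|\hat w_j-\hat w_{j-1}\|^2$ is at most $1/J$. So some pair $(j,\sigma)$ satisfies

$$N^{-2}\,\mathbb E\|\mathrm{Cov}(x^*\mid\mathcal F_j)\|_F^2+\mathbb E\|\hat w_j-\hat w_{j-1}\|^2\to0.\tag{12}$$

Fix this pair and rename $j$ as $N$. We still have $M/N\to c^{-2}$, and $\sigma\to s$. Write $\mathcal F,\hat w$ for the full system and $\mathcal F',\hat w'$ for the system without its last row.

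By (10),

$$\|\mathrm{Cov}(w\mid\mathcal F)\|_F\le\theta\,\|S^{-1}\|\,\|\mathrm{Cov}(x^*\mid\mathcal F)\|_F+(n-N)^{-1/2}.$$

The left side is at most $1$, and $\|S^{-1}\|=O(1/N)$ with high probability because $c<1$. Using (12), and then the law of total covariance, we get

$$\mathbb E\|\mathrm{Cov}(w\mid\mathcal F)\|_F\to0,\qquad\mathbb E\|\mathrm{Cov}(w\mid\mathcal F')\|_F\to0.\tag{13}$$

Brackets $\langle\cdot\rangle$ denote averages over a posterior sample $b=\sqrt\theta\,x$. Define

$$\hat x=\langle x\rangle,\qquad\hat b=\langle b\rangle,\qquad Q=\|\hat x\|^2/N,\qquad q=\|\hat w\|^2=\hat b^\intercal S^{-1}\hat b.$$

By (12), the MMSE of the enlarged model is $(1-\mathbb EQ^2)/2+o(1)$.

Also put $\tau=b^\intercal S^{-1}b$ and $r=b^\intercal S^{-1}\hat b$. The pair (data, $b$) has the same law as (data, $b^*$), so (11) applies to $\tau$. Moreover $b^{*\intercal}S^{-1}\hat b=w\cdot\hat w$. Thus (13) and Jensen's inequality give

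$$\mathbb E\langle(r-q)^2\rangle\to0,\qquad q\le\langle\tau\rangle\to\frac\theta{\theta+\kappa}<1\ \text{ in probability}.\tag{14}$$

### 6.3 First relation: integration by parts

**Lemma 6.** *Let $\psi=\theta Q-\theta q(2-q)-\kappa q(1-q)$. Then $\mathbb E\psi^2\to0$.*

*Proof.* The matrix $W=\Gamma\Gamma^\intercal$ has density $p(W)\propto(\det W)^ke^{-\mathrm{Tr}\,W/2}$ on the positive definite cone, where $k=(M-N-1)/2$. The posterior weight of $b$ is therefore $(1-\tau)_+^k$ times a factor that does not depend on $S$. Put $u=S^{-1}b$. The derivative with respect to $S$ in a symmetric direction $\Delta$ is

$$\partial_\Delta\hat b=k\Big\langle(b-\hat b)\,\frac{u^\intercal\Delta u}{1-\tau}\Big\rangle.\tag{15}$$

Let $\Delta_i=b^*e_i^\intercal+e_ib^{*\intercal}$. Integration by parts in $W$, at fixed $(b^*,y)$, gives

$$\sum_i\mathbb E\big[\psi\,\hat b_i\,\partial_{\Delta_i}\log p(W)+\psi\,\partial_{\Delta_i}\hat b_i+\hat b_i\,\partial_{\Delta_i}\psi\big]=0.\tag{16}$$

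There is no boundary term, since $\psi\hat b_i$ is bounded and $C^1$ inside the cone and $p$ vanishes on its boundary. For large $N$ all terms are integrable, by (11) and the finiteness of inverse Wishart moments.

We have $\partial_{\Delta_i}\log p(W)=2k(W^{-1}b^*)_i-b_i^*$ and $W^{-1}b^*=S^{-1}b^*/(1-\tau^*)$. With (15), this yields

$$\sum_i\hat b_i\,\partial_{\Delta_i}\log p=\frac{2k\,b^{*\intercal}S^{-1}\hat b}{1-\tau^*}-\hat b\cdot b^*,\qquad\sum_i\partial_{\Delta_i}\hat b_i=2k\Big\langle\frac{(u\cdot b^*)(\tau-r)}{1-\tau}\Big\rangle.$$

Given the data, $b^*$ is an independent posterior sample. So (16) becomes

$$\mathbb E\Big[\psi\Big(\frac{2k}N\Big\langle\frac{r(2-r)}{1-\tau}-r\Big\rangle-\theta Q\Big)\Big]=-\frac1N\,\mathbb E\,\partial_\Delta\psi,\qquad\Delta=b^*\hat b^\intercal+\hat b\,b^{*\intercal}.$$

By (11), (14) and $2k/N\to\kappa$, the left side equals $-\mathbb E\psi^2+o(1)$.

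It remains to show that the right side vanishes. The vectors $b,b^*,\hat b$ have norm at most $1$ for the quadratic form $S^{-1}$, so $|u^\intercal\Delta u|\le2$. By (15),

$$\partial_\Delta Q=2k\Big\langle\frac{\hat x\cdot(x-\hat x)}N\,\frac{u^\intercal\Delta u}{1-\tau}\Big\rangle,\qquad\partial_\Delta q=2k\Big\langle(r-q)\,\frac{u^\intercal\Delta u}{1-\tau}\Big\rangle+O(1).$$

Both are $o(N)$ in $L^1$, by Cauchy–Schwarz, (11), (12) and (14). Since $\psi$ is a polynomial in the bounded variables $Q$ and $q$, the lemma follows. ∎

### 6.4 Second relation: removing one row

Write $\gamma(q)=\theta q/(1-q)$.

**Lemma 7.** *For every continuous function $\varphi$ on $[0,1]$,*

$$\mathbb E\big[\varphi(q)\big(Q-1+m(\gamma(q))\big)\big]\to0.$$

*Proof.* Let $q'=\|\hat w'\|^2$. By exchangeability of the rows and (12),

$$\mathbb E[\varphi(q)Q]=\mathbb E[\varphi(q')\hat x_N^2]+o(1).\tag{17}$$

Condition on $\mathcal F'$, and let $w^1,w^2$ be independent samples from the conditional law of $w$. Given also $b_N^*=\ell$, the last row $a_N$ has the mixture law

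$$\mathbb P_\ell=\mathbb E\big[\mathcal N(\ell w,I-ww^\intercal)\mid\mathcal F'\big].$$

We compare it with $\mathbb P'_\ell=\mathcal N(\ell\hat w',I-\hat w'\hat w'^\intercal)$.

For $\|v\|<1$, let $\Lambda_v$ be the density of $\mathcal N(\ell v,I-vv^\intercal)$ with respect to $\mathcal N(0,I)$. Mehler's formula gives

$$\int\Lambda_v\Lambda_{v'}\,d\mathcal N(0,I)=K(v\cdot v'),\qquad K(t)=\frac{e^{\ell^2t/(1+t)}}{\sqrt{1-t^2}}\le\frac{e^{\ell^2/2}}{\sqrt{1-|t|}}.$$

Replace $w$ by $(1-\epsilon)w$ in the mixture and bound the $L^1$ distance by the $L^2$ distance. Then let $\epsilon\downarrow0$, using the weak lower semicontinuity of total variation. This gives

$$4\,d_{TV}(\mathbb P_\ell,\mathbb P'_\ell)^2\le\mathbb E\big[K(w^1\cdot w^2)-2K(w^1\cdot\hat w')+K(q')\mid\mathcal F'\big].\tag{18}$$

To justify the limit on the right, apply (10) to the system with $N-1$ rows. It gives

$$1-|w^1\cdot w^2|\ge\sqrt{(1-\tau^1)(1-\tau^2)}\,\big(1-|e^1\cdot e^2|\big),$$

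where $e^1,e^2$ are independent and uniform on a sphere of diverging dimension. With (11), this shows that $\mathbb E(1-|w^1\cdot w^2|)^{-1}$ is bounded. By Jensen's inequality, the same holds with $w^1\cdot\hat w'$ or $q'$ in place of $w^1\cdot w^2$. This provides the domination needed for (18), and shows that its three terms are bounded in $L^2$.

By (13), the three arguments of $K$ differ by $o(1)$ in probability. By (12) and (14), they stay away from $\pm1$. Hence $\mathbb E\,d_{TV}(\mathbb P_\ell,\mathbb P'_\ell)\to0$, uniformly for bounded $\ell$.

Under $\mathbb P'_\ell$, the statistic $a_N\cdot\hat w'\sim\mathcal N(\ell q',q'(1-q'))$ is sufficient for $\ell$. It is a Gaussian observation of $x_N^*$ with SNR $\gamma(q')$. The pair $(x_N^*,y_N)$ is independent of $(\mathcal F',w)$, and the MMSE of a bounded variable is Lipschitz in the total variation distance. Therefore

$$\mathbb E[\hat x_N^2\mid\mathcal F']=1-m(\gamma(q'))+o(1)\quad\text{in }L^1.$$

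Insert this in (17) and use $q-q'\to0$. ∎

### 6.5 Proof of Theorem 2

Pass to a subsequence along which $(Q,q)$ converges in law, and keep the same names for the limit. By (14), $\gamma=\gamma(q)$ is finite. Since $q=\gamma/(\theta+\gamma)$, Lemma 6 gives, almost surely,

$$1-Q=(1-q)^2-\frac\kappa\theta\,q(1-q)=\frac{\lambda^2-(1-c^2)\gamma}{(\lambda+c\gamma)^2}.$$

In particular $Q$ is a function of $q$. Lemma 7 then gives $1-Q=m(\gamma)$ almost surely. The two identities say that $\gamma=\Psi_c(\gamma)$. So $\gamma\le\bar\gamma_c$ and $Q\le1-m(\bar\gamma_c)$, which yields $(1-\mathbb EQ^2)/2\ge\mathcal E(\bar\gamma_c)$. ∎

## 7 The saddle point

### 7.1 A criterion for condition (C)

**Lemma 8.** *Let $\gamma>0$ be a fixed point of $\Psi$ satisfying (5), and let $c=\lambda d(\gamma)$. Then $c<1$, and $\Psi_c(\gamma+\delta)<\gamma+\delta$ for all $\delta>0$.*

*Proof.* Write $m=m(\gamma)$, $d=d(\gamma)$ and $u=\gamma m$. From $\gamma=\lambda^2(1-d)$ we get

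$$c^2=\frac{um}{(1-u)(1-u-m)}.$$

So (5) is equivalent to $B^2c^2/m\le1-c^2$, which forces $c<1$.

By (3), $\gamma$ is a fixed point of $\Psi_c$. Since $\lambda+c\gamma=c/m$, this reads

$$\lambda^2-(1-c^2)\gamma=m(\lambda+c\gamma)^2=c^2/m.$$

The bound $-m'\le B^2m$ gives $m(\gamma+\delta)\ge me^{-B^2\delta}$. Hence

$$m(\gamma+\delta)\big(\lambda+c(\gamma+\delta)\big)^2>\frac{c^2}m(1-B^2\delta)\ge\lambda^2-(1-c^2)(\gamma+\delta),$$

which is the claim. ∎

### 7.2 Proof of Theorem 1

**(a)** Let $f=(\eta_\gamma-mh)/(1-\gamma m)$. In the scalar channel,

$$\mathbb E\,\partial_h\eta_\gamma=m,\qquad\mathbb E[X\eta_\gamma]=\mathbb E\eta_\gamma^2=1-m,\qquad\mathbb E[H\eta_\gamma]=\gamma,\qquad\mathbb EH^2=\gamma^2+\gamma.$$

It follows that $\mathbb E\,\partial_hf=0$ and $\mathbb E[Xf]=\mathbb Ef^2=1-d$.

For regular noise, apply state evolution with $\Phi_t(z)=\lambda z$. Both $\rho$ and $\nu$ have variance $1$, and their means are $0$ and $\lambda$. By induction, the limit of $h^t$ is $\gamma_tX+\sqrt{\gamma_t}\,\zeta$. The estimates are bounded, so the error tends to $\mathcal E(\gamma_t)$.

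For a general admissible noise, replace $D$ by $(D+\epsilon D')/\sqrt{1+\epsilon^2}$. Here $D'$ is diagonal, with i.i.d. centred entries of unit variance and smooth compactly supported density. The new noise is regular and is within $O(\epsilon)$ of $Z$ in operator norm. The maps in (4) are Lipschitz and do not depend on the noise, so $h^t$ changes by $O(\epsilon\sqrt N)$ at fixed $t$. Let $\epsilon\to0$, and then $t\to\infty$.

**(b)** By (3) and (C), $\bar\gamma_{c_*}=\gamma_*$. Theorem 2 gives the lower bound, and part (a) gives the upper bound.

**(c)** Since $\gamma_*\ge\Psi(0)=\lambda^2(1-m(0))>0$, Lemma 8 applies. We check (5) in the three cases.

- As $\lambda\to0$, we have $\gamma_*\le\lambda^2\to0$, and (5) follows from $m(0)<1$.
- As $\lambda\to\infty$, we have $\gamma_*\to\infty$, and $m$ decays exponentially if the support is finite.
- For the Rademacher prior, $B=1$, so it suffices that $(1+3\gamma)m(\gamma)\le1$.

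In the last case, a Gaussian change of measure gives

$$m(\gamma)=e^{-(s+\gamma)/2}\,\mathbb E\,\mathrm{sech}\big(\sqrt{s+\gamma}\,\zeta\big).\tag{19}$$

For $s\ge2$ this yields $(1+3\gamma)m(\gamma)\le(1+3\gamma)e^{-1-\gamma/2}\le6e^{-11/6}<1$. ∎

### 7.3 Proof of Theorem 3

By rotational invariance, $x^{*\intercal}Zy/N$ and $\xi^\intercal Zy/N$ tend to $0$, and $\|Zy\|^2/N$ tends to $1+s$. Also

$$v=\sqrt s\,(1+c\lambda)\,x^*+\xi+cZy+o(\sqrt N).$$

The part $\xi+cZy$ is asymptotically orthogonal to $x^*$, with squared norm per entry $1+c^2(1+s)=1+c\lambda$. The SNR of $v$ is therefore $s(1+c\lambda)$, and the squared cosine between $v$ and $x^*$ tends to $Q_*$. This gives the stated error.

For the lower bound, reveal the matrix $A$ of (9), which is defined for every $c>0$. Here $\theta=1+s$. So, given $y$, the vector $b^*$ is Gaussian with identity covariance and mean $\bar b=\sqrt{s/(1+s)}\,y$. Given $(y,w)$, the rows of $A$ are then independent with laws $\mathcal N(\bar b_iw,I)$.

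The posterior density of $w$ on the sphere is thus proportional to $\exp(w\cdot A^\intercal\bar b)$. It is invariant under the orthogonal maps that fix $A^\intercal y$. Consequently

$$\mathbb E[ww^\intercal\mid A,y]=\alpha_1(A^\intercal y)(A^\intercal y)^\intercal+\alpha_2I,\qquad0\le\alpha_2\le1/M.$$

Since $b^*=Aw$,

$$\mathbb E[b^*b^{*\intercal}\mid A,y]=\alpha_1(Sy)(Sy)^\intercal+\alpha_2S.$$

The last term has Frobenius norm $O(\sqrt N)$ with high probability, and $Sy$ is proportional to $v$. Every multiple of $vv^\intercal$ is at squared distance at least $N^2(1-Q_*^2-o(1))$ from $x^*x^{*\intercal}$. Fatou's lemma concludes the proof. ∎

## 8 An extremal property of the Marchenko–Pastur law

For a law $\rho$ that is not regular, define $\chi_\rho$ using the density of its absolutely continuous part.

**Lemma 9.** *Let $\rho$ be compactly supported, with mean $0$ and variance $1$. Let $\beta>0$ and $c=\lambda/(1+\beta)$. Then*

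$$(1+\beta)\,\chi_\rho(\beta)\le\frac1{1+\beta c^2},$$

*with equality if and only if $\rho=\rho_c$.*

*Proof.* Let $\rho^{(2)}$ be the probability measure with Cauchy transform $1/(F-c)$. Let $p,p_1,p_2$ be the densities of the absolutely continuous parts of $\rho,\rho^{(1)},\rho^{(2)}$. Taking imaginary parts of boundary values in (8), we get almost everywhere

$$p=p_1/|F|^2,\qquad p_2=p_1/|F-c|^2.$$

Put $a=\beta c^2$. Then $\beta|F|^2+|F-\lambda|^2=(1+\beta)(|F-c|^2+a)$. Integrating over $\{p_1>0\}$,

$$(1+\beta)\chi_\rho(\beta)=\int\frac{p_1p_2}{p_1+ap_2}=\frac1{(1+a)^2}\int\Big(ap_1+p_2-\frac{a(p_1-p_2)^2}{p_1+ap_2}\Big)\le\frac1{1+a}.$$

Equality holds exactly when $\rho^{(1)}$ and $\rho^{(2)}$ are absolutely continuous and equal. They are equal when $G_1=1/(z-c-G_1)$. In that case both are the semicircle law centred at $c$, so absolute continuity is automatic. By (8), this equation is the same as

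$$z=\frac1G+\frac G{1-cG},$$

which says that $\rho$ has the R-transform of $\rho_c$. ∎

**Proof of Theorem 4.** With $\beta=1/d(\gamma)-1$, Lemma 9 reads

$$T_\rho(\gamma)\ge\Psi(\gamma),\quad\text{with equality if and only if }\rho=\rho_{\lambda d(\gamma)}.$$

By Cauchy–Schwarz, $-\chi_\rho'\ge\chi_\rho^2$. So the continuous map $T_\rho$ is non-decreasing, and induction gives $\gamma_t^\rho\ge\gamma_t$. Equality of the limits holds exactly when $T_\rho(\gamma_*)=\gamma_*$, that is, when $\rho=\rho_{c_*}$. This law is regular if $c_*<1$.

For the last claim, note that $\gamma_*(\lambda)$ is increasing, hence continuous outside a countable set. Take $\lambda'>\lambda$ and $\gamma'=\gamma_*(\lambda')$. At SNR $\lambda$ we have $\Psi(\gamma')=(\lambda/\lambda')^2\gamma'<\gamma'$.

Let $c=\lambda d(\gamma')$, and smooth $\rho_c$ into a regular law $\rho^\epsilon$ as in Section 7.2. On $(c-2,c+2)$ the law $\rho_c$ has a smooth density, so the densities and Cauchy transforms converge pointwise there as $\epsilon\to0$. Fatou's lemma gives

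$$\limsup_{\epsilon\to0}T_{\rho^\epsilon}(\gamma')\le\Psi(\gamma')<\gamma'.$$

By monotonicity, $\gamma^{\rho^\epsilon}\le\gamma'$ for small $\epsilon$. Let $\lambda'\downarrow\lambda$. ∎

## 9 Binary signals: proof of Theorem 5

### 9.1 Impossibility up to $7/4$

By Theorem 2, it suffices to show that $\Psi_c(\gamma)<\gamma$ for all $\gamma>0$. The map $\Psi_c$ is non-negative and homogeneous of degree two in $(\lambda,c)$, so we may take $\lambda=7/4$ and $c=3/4$. The inequality becomes

$$m(\gamma)>\frac{7(7-\gamma)}{(7+3\gamma)^2},$$

which is trivial for $\gamma\ge7$. From (19) and $\cosh t\le e^{t^2/2}$ we get $m(\gamma)\ge e^{-\gamma/2}(1+\gamma)^{-1/2}$. On $[0,7)$, let $L(\gamma)$ be the logarithm of the ratio of this bound to the right side above. Then $L(0)=0$ and

$$L'(\gamma)=\frac{\gamma(3\gamma-5)(\gamma-3)}{2(1+\gamma)(7-\gamma)(7+3\gamma)}.$$

So $L$ increases initially, and its only interior local minimum is at $3$. There $L(3)=\log(32e^{-3/2}/7)>0$. Hence $L>0$ on $(0,7)$, which proves (a).

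### 9.2 Recovery from $3$ on

Let $\hat x$ minimize $\|(Y-\lambda)v\|$ over $v\in\{\pm1\}^N$. Since $(Y-\lambda)x^*=Zx^*$, the minimum is at most $(1+o(1))\sqrt N$. Fix $\epsilon=1/20$ and $\delta>0$ with $(1+\lambda\delta)^2<1+\epsilon$. With high probability, $|\hat x\cdot x^*|\le\delta N$ implies

$$\|(Z-\lambda)\hat x\|^2\le(1+\epsilon)N.$$

For a fixed $v$, the direction of $Ov$ is that of a standard Gaussian vector $g$. Given $D$, the probability that $v$ satisfies the last inequality is at most

$$\mathbb E\exp\Big(-\frac14\sum_i\big((D_i-\lambda)^2-1-\epsilon\big)g_i^2\Big)=\prod_i\Big(\frac{1-\epsilon+(D_i-\lambda)^2}2\Big)^{-1/2}.$$

The second derivative of $\log(1+t^2)$ is at least $-1/4$. For $\lambda\ge3$, Taylor's formula therefore gives

$$\int\log\big(1-\epsilon+(t-\lambda)^2\big)\,d\rho(t)\ge\log(1-\epsilon)+\log(1+\lambda^2)-\frac18>\log8.$$

A union bound over the $2^N$ vectors shows that $|\hat x\cdot x^*|>\delta N$ with high probability. The estimator $\delta^2\hat x\hat x^\intercal$ has limiting error at most $(1-\delta^4)/2$, which proves (b).

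### 9.3 The exact value at large SNR

The prior is not Gaussian, so $m(1)<1/2$ and $d(1)<1$. For large $\lambda$, the iterates of $\Psi$ started at $1$ increase to a fixed point $\gamma^\star\ge\lambda^2(1-d(1))$, and this point satisfies (5). By Lemma 8 and (3), it is the largest fixed point of both $\Psi$ and $\Psi_c$, where $c=\lambda d(\gamma^\star)<1$. Since $\lambda_{\max}(Z_c)\to2+c\le\lambda$, the noise $Z_c$ belongs to the class. Theorem 2 gives the lower bound.

Now take any noise in the class. By (8), $F$ increases on $(\lambda,\infty)$ and $F(\lambda+)<\lambda$. So $F(z_0)=\lambda$ for a unique $z_0>\lambda$, and

$$F'(z_0)-1=\int\frac{d\rho^{(1)}(t)}{(z_0-t)^2}\le\frac{G_1(z_0)}{z_0-\lambda}=1.$$

Thus $\nu$ has an atom at $z_0$ of mass $\omega=1/F'(z_0)\in[1/2,1)$. By interlacing, $Y$ has at most one eigenvalue above $\lambda+o(1)$. As in [16], its top unit eigenvector $v_1$ therefore satisfies $(v_1\cdot x^*)^2/N\to\omega$.

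Start (4) from

$$h^0=\frac{\sqrt{N\omega}}{1-\omega}\,v_1,\qquad\gamma_0=\frac\omega{1-\omega}\ge1.$$

To analyse this start, let $\Phi$ be continuous, zero on a neighbourhood of $(-\infty,\lambda]$, and equal to $1/(1-\omega)$ near $z_0$. Let $y'=x^*+\xi'$ be fictitious side information, with $\xi'$ an independent standard Gaussian vector. Then $\Phi(Y)y'=\pm h^0+o(\sqrt N)$.

State evolution applies with $\Phi(Y)y'$ as first iterate, and gives it the limit $\gamma_0X+\sqrt{\gamma_0}\,\zeta$. The later denoisers are odd and Lipschitz and do not use $y'$. So neither the sign nor the $o(\sqrt N)$ term affects the error, which tends to $\mathcal E(\gamma_t)$ as in Section 7.2. Since $\gamma_0\ge1$, we have $\gamma_t\to\gamma^\star$. This proves (c). ∎
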